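# How Much Probability Distortion Can a Markov Chain Tolerate? Sharp Robustness of Frequencies, Hitting Times and Cover Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for a Markov chain usually assume that its transition probabilities are followed exactly. Zuckerman recently asked how much of this theory survives when an adaptive adversary distorts every step. We formulate this question with the probability weighting of risk-sensitive reinforcement learning. To each chain and concave probability weighting function we attach an efficiently computable index δ. The worst relative distortion of long-run frequencies is at least 1+δ, and at most 1/(1−δ) when δ<1. For δ<1, no adversary can increase the cover time of any reversible chain by more than a factor O((1−δ)⁻³), and the threshold 1 is exact. For perturbations by factors 1±ε, the index is governed by the length of electrical flows. Consequently, the hitting and cover times of every n-vertex graph tolerate ε of order (t_mix log n)^(−1/2), and this order is optimal. No bound in terms of the diameter alone is possible.

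**Keywords:** Markov Chain Robustness, Cover Time, Occupancy Measure, Electrical Flows, Cumulative Prospect Theory

## 1 Introduction

A Markov chain that models an algorithm or a population is rarely run without error, and the errors may depend on the history. Zuckerman [2] models them by two adversaries. The *standard* adversary multiplies each transition probability by a factor in [1−ε, 1+ε]. The *strong* adversary, taken from Azar et al. [3], selects the next neighbor with probability ε. The robustness of a quantity is the largest ε for which it worsens by at most a constant factor.

This leaves a basic problem: which feature of a chain determines its robustness? The cover time is the most delicate case. Its general theory [11] concerns a fixed reversible chain, whereas the perturbed process need be neither reversible nor Markov.

**CPT Background.** Cumulative prospect theory (CPT) ranks outcomes and applies a weighting function to their cumulative probabilities [15]. Ghaemi et al. [1] study agents who do this at every step. Their policy gradient theorem writes the sensitivity of a value as a sum of one-step terms, weighted by a *subjective occupancy measure* that solves a balance equation for the distorted dynamics. An optimal adversary behaves like such an agent. We apply a decomposition of similar form to hitting times. The quantity being perturbed is then the occupancy itself, so the resulting estimate closes on itself.

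**Contributions.** We determine the robustness of long-run frequencies within a factor of two, for every irreducible chain and both adversaries (Theorem 2). We prove that the same tolerance protects hitting times (Theorem 3). Our main result is that it also protects the cover time of every reversible chain, and that all visit counts are nearly proportional to the stationary distribution by then (Theorem 4). For the standard adversary, we identify the tolerance electrically and bound it by mixing parameters (Theorems 5 and 6). Section 6 gives matching examples.

**Remark 1** (*Application*). The results apply to a sampler whose transition probabilities are computed with bounded relative error. The errors need not be independent or unbiased.

## 2 Related Works

Perturbed chains have been studied in two formulations. In the first, one fixed matrix replaces another. The stationary identity (6) below is Schweitzer's formula [7], in the hitting-time form of Cho and Meyer [8]. O'Cinneide [9] showed that relative errors ε change stationary probabilities by a relative amount O(nε). Thiede et al. [10] obtained sharp entrywise sensitivities.

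In the second formulation, the perturbation is chosen strategically. Most of this literature asks how much a helpful controller can achieve [3–6]. The closest work is Zuckerman's [2], which compares with ours as follows. We quote its hitting and cover bounds from memory, and no proof below depends on them.

- It proves hitting-time robustness Ω(1/t_mix), and Ω(1/Δ) on trees of diameter Δ. We recover both, improve the first almost quadratically to the optimal order, and show that the second fails on general graphs.
- It transfers hitting-time robustness to the cover time on most graphs, and determines both on bounded-degree expanders. Our cover-time theorem holds for every reversible chain.
- It bounds the limiting frequency of a set under a condition involving the maximum degree and a variant of the mixing time. Our bound needs only the spectral gap.

Ding, Lee and Peres [11] characterized cover times by generic chaining, and thereby proved the blanket-time conjecture of Winkler and Zuckerman [12]. We use their theorem and follow their chaining strategy. The lengths of electrical flows were studied in oblivious routing, where bounds linear in the mixing time appear [17]. Controlling gradients by entropy is a known method; see [18].

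**Remark 2** (*Motivation*). Passing from hitting times to the cover time by a union bound loses a factor log n. A comparison of the laws of whole trajectories is also too weak, since their relative entropy can grow linearly with time. We therefore work with the occupancy measure along each trajectory.

## 3 Preliminaries

### 3.1 Markov Chains

Let P be an irreducible chain on a set V of n≥2 states, with stationary distribution π. Let h_x(z) be the expected time to hit x from z, with h_x(x)=0. First-step analysis and the return-time formula give

$$(P-I)h_x=\frac{\mathbf 1_x}{\pi(x)}-1. \tag{1}$$

The commute time κ(x,y)=h_x(y)+h_y(x) is a metric. We write t_hit and t_cov for the maximum expected hitting and cover times. Then t_hit ≤ t_cov, and (1) gives 1/π_min ≤ 1+t_hit ≤ 2t_hit.

The symbol **E** denotes expectation over a pair (X,Y) with law π(x)P(x,y), and ∇g=g(Y)−g(X). We have

$$\mathbf E(\nabla g)^2=2\langle g,(I-P)g\rangle_\pi. \tag{2}$$

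For reversible P, we also have **E**[∇f∇g]=2⟨f,(I−P)g⟩_π, and t_rel denotes the inverse spectral gap. The total variation mixing time t_mix, at accuracy 1/4, refers to the continuous-time chain. It is at most a constant times the lazy mixing time. Standard facts about these quantities are in [19].

### 3.2 Probability Weighting and Adversaries

**Assumption 1.** The weighting function w:[0,1]→[0,1] is concave and non-decreasing, with w(0)=0 and w(1)=1. A jump at zero is allowed.

A distribution ν is *admissible at z* if ν(B) ≤ w(P(z,B)) for all B⊆V. These distributions form a polytope containing P(z,·). A kernel is admissible if all its rows are. At time s, an *adversary* observes the history and chooses a law ν_s for X_{s+1} that is admissible at X_s.

Both models of [2] are covered. The standard adversary has w(q)=q+ε min(q,1−q). The strong adversary has w(q)=ε+(1−ε)q for q>0.

Given g:V→ℝ, order the states so that g(y_1)≥…≥g(y_n), and put q_j=P(z,{y_1,…,y_j}). The *premium* of g at z is

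$$r_z(g)=\sum_{j=1}^{n-1}\big(g(y_j)-g(y_{j+1})\big)\big(w(q_j)-q_j\big)\ \ge 0. \tag{3}$$

This is the CPT value of the next step minus its mean, for linear utility and with losses weighted by the dual of w. The Choquet integral for a submodular capacity is the maximum expectation over the distributions that the capacity dominates [16]. Hence

$$r_z(g)=\max_{\nu\text{ admissible at }z}\ \nu g-Pg(z). \tag{4}$$

The maximum is attained by the CPT decision weights ν(y_j)=w(q_j)−w(q_{j−1}), where q_0=0.

By (4), r_z is subadditive. By (3), r_z(ψ∘g) ≤ K r_z(g) whenever ψ is non-decreasing and K-Lipschitz on the range of g.

### 3.3 The Robustness Objective

A *subjective steady state* is a stationary distribution of an admissible kernel. Let ρ⁺ and ρ⁻ be the largest and smallest values of μ(x)/π(x) over all states x and subjective steady states μ.

These numbers also bound the long-run frequencies under adaptive adversaries. Let N_t(x) count the visits to x at times 0,…,t−1. Averaging the laws used at each state gives an admissible kernel Q_t. The martingale strong law gives (N_tQ_t−N_t)/t→0 almost surely. By compactness, every limit point of N_t/t is a subjective steady state.

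We define the *distortion index* δ=δ₊+δ₋ by

$$\delta_+=\max_x\sum_z\pi(z)\,r_z(-h_x),\qquad \delta_-=\max_x\sum_z\pi(z)\,r_z(h_x).$$

For both adversaries of [2], δ is proportional to ε.

## 4 Subjective Occupancy and Its Gradient

Write ℓ_t(x)=N_t(x)/π(x) and ℓ_t*=max_x ℓ_t(x). For a function g, define the martingale

$$M_t(g)=\sum_{s<t}\big(g(X_{s+1})-\nu_sg\big).$$

**Theorem 1 (Occupancy identity).** *For every adversary, state x and time t,*

$$\ell_t(x)=t+D_t(x)-M_t(h_x)+h_x(X_t)-h_x(X_0),\qquad -\delta_-\ell_t^*\le D_t(x)\le\delta_+\ell_t^*. \tag{5}$$

*If μ is stationary for an admissible kernel Q, then*

$$\frac{\mu(x)}{\pi(x)}-1=\sum_z\mu(z)\,(P-Q)h_x(z). \tag{6}$$

*Proof.* Set D_t(x)=Σ_{s<t}(Ph_x(X_s)−ν_sh_x). By (1), ℓ_t(x)−t=Σ_{s<t}(P−I)h_x(X_s). Telescoping gives the equality in (5). By (4),

$$D_t(x)\le\sum_zN_t(z)\,r_z(-h_x)\le\delta_+\ell_t^*.$$

The lower bound follows in the same way. For (6), integrate (1) against μ and use μQ=μ. ∎

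Equation (6) has the form of the policy gradient in [1]. It shows that δ₊ and δ₋ are the largest first-order rates at which a distortion can raise and lower log μ(x). These first-order quantities control distortions of every size.

**Theorem 2 (Robustness of frequencies).** *For every irreducible chain,*

$$\rho^-\le\frac1{1+\delta_-},\qquad \rho^+\ge\frac{1+\delta}{1+\delta_-}.$$

*If δ<1, then*

$$\rho^-\ge\frac{1-\delta}{1-\delta_+},\qquad \rho^+\le\frac1{1-\delta_+}.$$

*In particular, ρ⁺/ρ⁻ ≥ 1+δ always, and ρ⁺/ρ⁻ ≤ 1/(1−δ) when δ<1.*

*Proof.* Equations (4) and (6) give ρ⁺ ≤ 1+δ₊ρ⁺ and ρ⁻ ≥ 1−δ₋ρ⁺. This proves the second pair of bounds.

For the first pair, fix an admissible Q. The signed measure π(Q−P) has total mass zero. By irreducibility, there is a signed measure ζ of total mass zero with ζ(I−P)=π(Q−P). Applying both sides to h_x and using (1), we obtain

$$\varphi(x):=\frac{\zeta(x)}{\pi(x)}=\sum_z\pi(z)(P-Q)h_x(z)\in[-\delta_-,\delta_+].$$

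Put θ=1/(1+δ₋) and ρ=1+θφ. Then ρ≥θ, and μ=ρπ is a probability distribution. By convexity, the kernel

$$Q'(z,\cdot)=P(z,\cdot)+\frac{\theta}{\rho(z)}\big(Q(z,\cdot)-P(z,\cdot)\big) \tag{7}$$

is admissible. Moreover,

$$\mu(Q'-I)=\theta\zeta(P-I)+\theta\pi(Q-P)=0.$$

Thus μ is a subjective steady state.

Choose x attaining δ₋, and let the rows of Q be the decision weights for h_x. Then φ(x)=−δ₋, so ρ(x)=θ. Alternatively, choose y attaining δ₊ and use the decision weights for −h_y. Then ρ(y)=1+θδ₊=θ(1+δ). ∎

**Computing the index.** Both δ and the adversary (7) can be found with n linear solves followed by sorting and summation.

> **Algorithm 1: Distortion Index**
>
> 1. Solve (1) with h_x(x)=0 for each state x.
> 2. Evaluate r_z(h_x) and r_z(−h_x) by (3).
> 3. Average over π and maximize over x to obtain δ₋ and δ₊.
> 4. Return δ₋+δ₊ and the kernels (7) for the two maximizers.

## 5 Robustness of Hitting and Cover Times

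### 5.1 Robustness of the Hitting Time

**Theorem 3 (Hitting times).** *Suppose that δ<1. For every adversary started at x, the hitting time τ_y of a state y≠x satisfies*

$$-\delta_+\,\kappa(x,y)\le \mathbb E\tau_y-h_y(x)\le\frac{\delta_-}{1-\delta}\,\kappa(x,y).$$

*Proof.* We first check that the expectation is finite. Every non-empty proper subset B of V contains a state at which all admissible laws leave B with positive probability. Otherwise, some subjective steady state would be supported on B, contradicting ρ⁻>0. By compactness, these probabilities are at least some c>0.

Starting from B=V∖{y}, remove such states one at a time. From each state, the process moves to y or to a state removed earlier with probability at least c. Hence it reaches y within n steps with probability at least cⁿ, after any history.

After τ_y, run the undistorted chain until it returns to x, at time τ. Put T=𝔼τ and η(z)=𝔼N_τ(z). Define

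$$\bar Q(z,\cdot)=\frac1{\eta(z)}\,\mathbb E\sum_{s<\tau}\mathbf 1\{X_s=z\}\,\nu_s,$$

using P(z,·) when η(z)=0. This kernel is admissible, and it preserves η because X_τ=X_0. Theorem 2 therefore gives η ≤ Tπ/(1−δ₊).

Optional stopping for M_t(h_y), together with (1), yields

$$T-\kappa(x,y)=\mathbb E\tau_y-h_y(x)=\mathbb E\sum_{s<\tau_y}\big(\nu_sh_y-Ph_y(X_s)\big).$$

Since premiums are non-negative, the right side lies between −Tδ₊/(1−δ₊) and Tδ₋/(1−δ₊). Solving for T proves both bounds. ∎

### 5.2 Robustness of the Cover Time

From now on we make the following assumption.

**Assumption 2.** The chain P is reversible. The adversary remains unrestricted.

For a metric d on V and α∈{1,2}, let

$$\gamma_\alpha(d)=\inf\ \max_x\sum_{k\ge0}2^{k/\alpha}d(x,A_k).$$

The infimum is over sets A_k⊆V with |A_0|=1 and |A_k| ≤ 2^(2^k). We use three published results, in which all constants are universal.

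- **Freedman's inequality [14].** Suppose that a martingale starts at zero, has increments bounded in absolute value by K, and has predictable quadratic variation at most v. Then its final value exceeds √(2vu)+Ku in absolute value with probability at most 2e^(−u).
- **Chaining [13, Theorem 3.5].** Let d₁,d₂ be metrics. Suppose that |Z_x−Z_y| exceeds √u·d₂(x,y)+u·d₁(x,y) with probability at most 2e^(−u), for all x,y and u≥0. Then for fixed x₀ and u≥1, with probability at least 1−e^(−u),
 $$\max_x|Z_x-Z_{x_0}|=O\big(\gamma_2(d_2)+\gamma_1(d_1)+\sqrt u\,\operatorname{diam}d_2+u\operatorname{diam}d_1\big).$$
- **The Ding–Lee–Peres theorem [11].** Every finite irreducible reversible chain satisfies t_cov=Θ(γ₂(√κ)²).

**Theorem 4 (Cover time and visit counts).** *There are universal constants C,C′≥1 with the following property. Suppose that δ<1, u≥1, and T is a positive integer with*

$$\xi:=C\sqrt{\frac{t_{\rm cov}+u\,t_{\rm hit}}{(1-\delta)T}}<1.$$

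*For every adversary and starting state, with probability at least 1−3e^(−u),*

$$1-\delta-2\xi\le\frac{N_T(x)}{T\pi(x)}\le\frac{1+\xi}{1-\delta}\qquad\text{for all }x. \tag{8}$$

*In particular, the expected cover time under any adversary is at most C′t_cov/(1−δ)³.*

*Proof.* Put A=2T/(1−δ) and B=t_cov+u·t_hit. The hypothesis gives B≤T. Let σ be the minimum of T and the first time at which ℓ_t*≥A. One step raises ℓ_t* by at most 1/π_min ≤ 2t_hit ≤ A. Therefore ℓ_σ* ≤ 2A.

*Step 1: variance under distortion.* Suppose that a function g and a number K satisfy

$$\max g-\min g\le K,\qquad \mathbf E(\nabla g)^2\le2K,\qquad \sum_z\pi(z)\big(r_z(g)+r_z(-g)\big)\le2. \tag{9}$$

Fix z. The function (g−g(z))₊² is a non-decreasing 2K-Lipschitz transform of g. Likewise, (g(z)−g)₊² is such a transform of −g. Every ν admissible at z therefore satisfies

$$\operatorname{Var}_\nu g\le\nu\big[(g-g(z))^2\big]\le v(z),$$

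where

$$v(z)=\sum_yP(z,y)\big(g(y)-g(z)\big)^2+2K\big(r_z(g)+r_z(-g)\big).$$

By (9), Σ_z π(z)v(z) ≤ 6K. The predictable quadratic variation of M(g) up to σ is thus at most Σ_z N_σ(z)v(z) ≤ 12AK. Its increments are bounded by K. Freedman's inequality gives, for all a≥0,

$$\Pr\big(|M_\sigma(g)|>\sqrt{24AKa}+Ka\big)\le2e^{-a}. \tag{10}$$

*Step 2: hitting-time functions.* We claim that g=h_x−h_y satisfies (9) with K=κ(x,y). The triangle inequality for hitting times gives −h_y(x) ≤ g ≤ h_x(y). Equations (1) and (2) give

$$\mathbf E(\nabla g)^2=2\big(g(y)-g(x)\big)=2\kappa(x,y).$$

By subadditivity, the last sum in (9) is at most 2δ. This proves the claim.

The function g=h_x also satisfies (9), with K=t_hit, because **E**(∇h_x)²=2Σ_z π(z)h_x(z).

*Step 3: chaining.* The map g↦M_σ(g) is linear. By (10), the variables Z_x=M_σ(h_x) satisfy the chaining hypothesis with d₂=√(24Aκ) and d₁=κ.

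For non-negative a_k, we have Σ2^k a_k² ≤ (Σ2^(k/2)a_k)². Hence γ₁(κ) ≤ γ₂(√κ)² = O(t_cov). Also, diam κ ≤ 2t_hit.

Apply chaining, and apply (10) to the base point. With probability at least 1−3e^(−u),

$$\max_x|M_\sigma(h_x)|+t_{\rm hit}=O(\sqrt{AB}+B)=O(\sqrt{AB}).$$

For a sufficiently large universal C, the left side is at most ξT.

*Step 4: removing the stopping time.* On this event, (5) gives ℓ_σ* ≤ T+δ₊ℓ_σ*+ξT. Thus

$$\ell_\sigma^*\le\frac{(1+\xi)T}{1-\delta_+}<A.$$

It follows that σ=T, and the upper bound in (8) holds. Using (5) again, and δ₋<1−δ₊,

$$\frac{\ell_T(x)}T\ge1-\xi-\frac{\delta_-(1+\xi)}{1-\delta_+}\ge\frac{1-\delta}{1-\delta_+}-2\xi.$$

This proves the lower bound.

Finally, take u=2 and choose T=O(t_cov/(1−δ)³) so that ξ ≤ (1−δ)/3. After any history, the next T steps visit every state with probability at least 1−3e⁻²>1/2. The expected cover time is therefore at most 2T. ∎

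**Remark 3** (*The threshold is exact*). Let every row of P be uniform, and take w(q)=min(1, nq/(n−1)). Then h_x equals n away from x, and (3) gives δ=1+1/(n−1). The uniform law on V∖{x} is admissible, so the adversary can avoid x forever.

### 5.3 The Index of the Standard Adversary

For the standard adversary, (3) equals ε times the mean absolute deviation from a median. Thus δ₊=δ₋=εΛ, where

$$\Lambda=\max_x\sum_z\pi(z)\min_{a\in\mathbb R}\sum_yP(z,y)\,|h_x(y)-a|.$$

View P as an electrical network with conductances π(x)P(x,y) and graph diameter Δ. Let i_xy be the unit current from x to y, and put L=max_{x,y} Σ_e|i_xy(e)|. Every unit flow from x to y has total length at least their distance. Hence L≥Δ, with equality on trees.

**Theorem 5 (Size of the index).** *We have L/2−1 ≤ Λ ≤ 2L, and*

$$\Lambda\le\min\Big\{\sqrt{2t_{\rm hit}},\ \ 8t_{\rm mix},\ \ 5\sqrt{t_{\rm mix}\log(e/\pi_{\min})}\Big\}.$$

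*Proof.* Put Λ′=max_x **E**|∇h_x|. Choosing a=h_x(z) gives Λ≤Λ′. The mean absolute deviation from the mean is at most twice that from a median. By (1), the π-average of |(P−I)h_x| is at most 2. Therefore Λ′ ≤ 2Λ+2.

By (1), h_x is the potential of the current that carries the distribution π to x. This current has total length **E**|∇h_x|/2. It is the π-average of the currents i_yx, and each i_xy is a difference of two such currents. Hence L ≤ Λ′ ≤ 2L, which proves the first assertion.

Equation (2) and Cauchy–Schwarz give Λ′ ≤ √(2t_hit).

For the remaining bounds, let f_t=e^(t(P−I))(**1**_x/π(x)). By reversibility, this is the density at time t of the continuous-time chain started at x. By (1), the function h_x+∫₀^∞(f_t−1)dt is harmonic, and hence constant. Consequently,

$$\mathbf E|\nabla h_x|\le\int_0^\infty\mathbf E|\nabla f_t|\,dt. \tag{11}$$

For t ≥ k·t_mix, the total variation distance from π is at most 2^(−k). Thus **E**|∇f_t| ≤ 4·2^(−k), and (11) is at most 8t_mix.

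Now let H(t)=Σ_z π(z)f_t(z) log f_t(z) ≥ 0. Then −H′(t)=**E**[∇f_t ∇log f_t]/2. The logarithmic mean is at most the arithmetic mean, so Cauchy–Schwarz gives

$$(\mathbf E|\nabla f_t|)^2\le\mathbf E[\nabla f_t\nabla\log f_t]\cdot\mathbf E\frac{f_t(X)+f_t(Y)}2=-2H'(t).$$

For 0 ≤ a ≤ 1/π_min, we have a log a ≤ (a−1)₊ log(e/π_min). Hence H(k·t_mix) ≤ 2^(−k) log(e/π_min). By Cauchy–Schwarz, the interval [k·t_mix, (k+1)t_mix] contributes at most

$$\sqrt{2t_{\rm mix}\,2^{-k}\log(e/\pi_{\min})}$$

to (11). Summing over k≥0 proves the last bound, since √2/(1−2^(−1/2))<5. ∎

Define ε_freq, ε_hit and ε_cov as the suprema of ε∈[0,1) for which, respectively:

- ρ⁺/ρ⁻ ≤ 2;
- all expected hitting times are at most 2t_hit under every adversary;
- the expected cover time is at most 8C′t_cov under every adversary.

**Corollary 1 (Robustness thresholds).** *All three quantities are at least min(1, 1/(4Λ)). Moreover,*

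$$\varepsilon_{\rm freq}\le\frac1{2\Lambda},\qquad \varepsilon_{\rm hit}\le\frac{3\pi_{\max}t_{\rm hit}}{\Lambda}.$$

*For simple random walk on any connected n-vertex graph, all three are Ω((t_mix log n)^(−1/2)).*

*Proof.* If ε ≤ 1/(4Λ), then δ≤1/2 and δ₋≤1/4. Theorems 2–4 give the lower bounds. Theorem 2 also gives the upper bound on ε_freq.

For ε<1, the kernel (7) is irreducible. It can be chosen to give some state x the expected return time (1+εΛ)/π(x). If all its hitting times are at most 2t_hit, this return time is at most 1+2t_hit ≤ 3t_hit. This bounds ε_hit.

The last statement follows from Theorem 5 and π_min ≥ n⁻². ∎

Beyond the threshold 1/Λ, the spectral gap still limits how much a rare set can be overweighted.

**Theorem 6 (Rare sets).** *For the standard adversary, every subjective steady state μ and non-empty set S satisfy*

$$\mu(S)\le\pi(S)\,\big(e/\pi(S)\big)^{8\varepsilon\sqrt{t_{\rm rel}}}.$$

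*Proof.* Put β=4ε√t_rel. We may assume that 0<β≤1/2, since the other cases are immediate. We use a Moser iteration on ρ=μ/π. If μQ=μ, then μ(I−P)g=μ(Q−P)g for every g. By reversibility,

$$\mathbf E[\nabla\rho\nabla g]\le\varepsilon\,\mathbf E\big[(\rho(X)+\rho(Y))|\nabla g|\big]. \tag{12}$$

For p≥2 and a≥b≥0, the two cases a−b ≥ 4εa and a−b < 4εa give

$$\varepsilon(a+b)(a^{p-1}-b^{p-1})\le\tfrac12(a-b)(a^{p-1}-b^{p-1})+8\varepsilon^2(p-1)a^p.$$

Take g=ρ^(p−1) in (12). With norms taken under π, we obtain

$$\mathbf E[\nabla\rho\nabla\rho^{p-1}]\le32\varepsilon^2(p-1)\|\rho\|_p^p.$$

Cauchy–Schwarz applied to the integral of t^(p/2−1) over [b,a] shows that

$$(a^{p/2}-b^{p/2})^2\le\frac{p^2}{4(p-1)}(a-b)(a^{p-1}-b^{p-1}).$$

The Poincaré inequality for ρ^(p/2) now yields

$$\|\rho\|_p^p-\|\rho\|_{p/2}^p\le\tfrac14(\beta p)^2\|\rho\|_p^p.$$

When βp≤1, this implies log‖ρ‖_p ≤ log‖ρ‖_{p/2}+β²p/2.

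Choose a power of two p with 1/(2β) < p ≤ 1/β. Iterating from ‖ρ‖₁=1 gives log‖ρ‖_p ≤ β²p ≤ 1/p. By Hölder's inequality, μ(S) ≤ π(S)(e/π(S))^(1/p). Since 1/p<2β, the result follows. ∎

## 6 Extremal Examples

All examples use simple random walk and the standard adversary. We use the commute-time identity κ=2WR, where W is the total edge weight and R is the effective resistance.

**The mixing-time bound is optimal.** Start with a 3-regular expander on N vertices, and let 1≤k≤N. Replace each edge by a path of length k. Then replace every vertex by k copies, joining all copies of adjacent vertices. The resulting graph has n=Θ(Nk²) vertices, Θ(Nk³) edges, and degrees 2k or 3k.

Cauchy–Schwarz along the paths turns the expander's Poincaré inequality into t_rel=O(k²). Copying vertices adds only zero eigenvalues. Hence t_mix=O(k² log n).

Resistances are O(k) before copying. A unit flow lifts to a flow between the classes of copies with its energy divided by k². Spreading from a single vertex to an adjacent class costs energy 1/k. Thus all resistances are O(1/k). It follows that t_hit=O(n) and, by Matthews' bound, t_cov=O(n log n).

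Let S contain one copy of each of ⌈√N⌉ original vertices. Let d(e) be the distance from S to the nearer endpoint of an edge e. Only O(N^(3/4)) original edges lie within (log₂N)/4 steps of the chosen vertices. So all but an O(N^(−1/4)) fraction of the edges have d(e)=Ω(k log n).

Give e the weight (1+ε)^(d(e)). Weights at a common vertex differ by a factor of at most 1+ε, so the resulting kernel is admissible. The total weight grows by a factor Ω(n^(cεk)) for a constant c>0. Edges at S keep weight one, so distinct vertices of S are at resistance at least 1/(3k). Their commute times are therefore Ω(n^(1+cεk)).

A set of |S| points at mutual distance at least a forces γ₂=Ω(a√(log|S|)). By [11], the new cover time is Ω(n^(1+cεk) log n). Hence ε_hit and ε_cov are both O(1/(k log n)). Combining this with Corollary 1 gives

$$t_{\rm mix}=\Theta(k^2\log n),\qquad \varepsilon_{\rm hit},\ \varepsilon_{\rm cov}=\Theta\big((t_{\rm mix}\log n)^{-1/2}\big).$$

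The mixing times in this family range from order log n to order n^(2/3) log n.

For εk≤1, the opposite weights (1+ε)^(−d(e)) multiply the stationary probability of S by Ω(n^(c′εk)), for a constant c′>0. The exponent in Theorem 6 is therefore optimal up to a constant.

**The diameter does not determine robustness.** Take k≥2 layers of k vertices each, and join consecutive layers completely. Add a hub adjacent to one vertex in each layer. This graph has n=k²+1 vertices, degrees between k and 2k+1, and diameter at most 4.

Spreading a unit flow from a vertex over an adjacent layer costs energy 1/k. The same is true of spreading from the hub over its neighbors. Moving uniformly between any two layers costs less than 1/k. Thus all resistances are O(1/k), so t_hit=O(n) and π_max·t_hit=O(1).

Consider the unit current from the uniform distribution on the first layer to that on the last. By Thomson's principle, its energy is less than 1/k. By Cauchy–Schwarz, its absolute values on the k hub edges sum to at most 1. So at most half a unit passes through the hub, and at least half a unit crosses directly between each pair of consecutive layers.

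This current is an average of currents i_xy, so L ≥ (k−1)/2. Theorem 5 and Corollary 1 now give

$$\varepsilon_{\rm hit}=\Theta(n^{-1/2}).$$

## 7 Conclusion and Future Works

One first-order index, the stationary average of the CPT premiums of hitting times, determines the robustness of frequencies for every irreducible chain. Below the exact threshold δ=1, it also protects hitting times and, for reversible chains, the cover time. For the standard adversary, this settles the worst-case order of hitting and cover robustness in terms of the mixing time and the number of vertices, throughout the range of Section 6.

For an individual chain, our bounds on ε_hit match when π_max·t_hit=O(1). We do not characterize ε_hit or ε_cov for every individual chain, and we do not treat the robustness of the mixing time. It also remains open whether a small index prevents a helpful controller from greatly reducing the cover time, and whether Theorem 4 holds without reversibility.
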